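# A cosine approach to the convergence of alternating least squares algorithms

Claude

*Autonomous unpublished manuscript*

**Summary:**

De Leeuw (1977) described, in five theorems, the convergence of alternating least squares between two closed cones in a finite dimensional space. We obtain all five from one short argument about the cosines between successive iterates. As in the original, convexity is assumed only to conclude that the iterates themselves converge. In the convex case the argument also shows that the limit is nonzero exactly when the cosines tend to one, and that the normalized iterates then converge too. The equivalence of normalized and unnormalized cone regression is obtained separately, by an inversion.

## 0: Introduction

Let $X$ be a finite dimensional real inner product space with unit sphere $S$. A *cone* is a nonempty closed set $C$, not necessarily convex, with $tC\subset C$ for all $t\ge0$. A *projection* of $x$ on $C$ is any point of $C$ nearest to $x$. Alternating least squares (ALS) projects on two cones in turn.

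The main result of De Leeuw (1977) is the convergence theory of this method, his T10–T14, which we collect in T4 below. He treats the normalized iterates by the method of Zangwill (1969), using nested subsequences and successors of limit points. For convex cones he adds a three-part argument adapted from Gubin, Polyak, and Raik (1967), using projections on the intersection and a Cauchy criterion.

We use one inequality for both purposes. It says that each new direction has the largest available cosine with the previous one. Testing it on an earlier direction shows that the cosines increase. Testing it on a fixed direction identifies the accumulation points. Differentiating it gives convergence in the convex case.

The proof of T4 needs only T1 and T2 below, and no result from the literature. Section 4 ends with a comparison with the shortest earlier arguments we know.

## 1: Unnormalized problem

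In sections 1–3 we fix a cone $C\neq\{0\}$ and a vector $x$. Let $m$ be the maximum of $\langle x,v\rangle$ over $v$ in $C\cap S$, and call any $v$ attaining it a *best direction*.

**T1:** If $m>0$, the projections of $x$ on $C$ are exactly the vectors $mv$ with $v$ a best direction. If $m\le0$, the only projection is $0$.

**Proof:** For $v$ in $C\cap S$ and $t\ge0$,

$$\|x-tv\|^2=\|x\|^2-m^2+(t-m)^2+2t\,(m-\langle x,v\rangle).$$

The last two terms are nonnegative. If $m>0$, they both vanish exactly when $t=m$ and $v$ is a best direction. If $m\le 0$, the right side exceeds $\|x\|^2$ for every $t>0$. Q.E.D.

This is De Leeuw's T3, with his separate minimizations over length and direction merged into one identity. For much more on best directions see Bauschke, Bui, and Wang (2018).

## 2: Unnormalized convex problem

**T2:** If $C$ is convex and $v$ is a best direction, then $\langle x,c\rangle\le m\langle v,c\rangle$ for all $c$ in $C$. If also $m>0$, there is no other best direction.

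**Proof:** For $t\ge0$ the vector $v+tc$ lies in $C$, so

$$m\|v+tc\|-\langle x,v+tc\rangle\ge0,$$

with equality at $t=0$. The derivative at $t=0$, which is $m\langle v,c\rangle-\langle x,c\rangle$, is therefore nonnegative. If $c$ is itself a best direction and $m>0$, this gives $\langle v,c\rangle\ge1$, so $c=v$. Q.E.D.

The inequality is the classical optimality condition for projection on a convex cone, which also appears in De Leeuw's T4.

## 3: Normalized problem

This section explains why ordinary projections solve the normalized regression problem. It is not needed for T4. Assume $x\ne0$, and for $y\neq0$ put $y^*=\|x\|^2y/\|y\|^2$.

**T3:** A vector $y\neq0$ minimizes $\|x-y\|/\|y\|$ over $C\setminus\{0\}$ if and only if $y^*$ is a projection of $x$ on $C$. Thus if $m>0$ the minimizers are the vectors $(\|x\|^2/m)v$ with $v$ a best direction, and if $m\le0$ there are none.

**Proof:** The map $y\mapsto y^*$ is an involution of $C\setminus\{0\}$, and

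$$\frac{\|x-y\|^2}{\|y\|^2}=1-\frac{2\langle x,y\rangle}{\|y\|^2}+\frac{\|x\|^2}{\|y\|^2}=\frac{\|x-y^*\|^2}{\|x\|^2}.$$

Removing $0$ from $C$ does not change its distance from $x$, so the first assertion follows. The second then follows from T1. Q.E.D.

The result is due to Kruskal and Carroll (1969) and De Leeuw (1977, T9). De Leeuw solves the two problems along each ray and compares the answers, whereas inversion turns one problem into the other. The identity itself is classical: it is the symmetry lemma in Axler, Bourdon, and Ramey (2001).

## 4: Convergence of ALS algorithms

Let $C_1$ and $C_2$ be cones and let $x_0$ be in $C_1$. Choose $y_n$ to be any projection of $x_n$ on $C_2$, and $x_{n+1}$ to be any projection of $y_n$ on $C_1$. If one iterate is zero, so are all later ones. Convergence is then trivial and normalization is undefined, so we set this case aside.

Write $\bar x=x/\|x\|$, $\delta_n=\|x_n-y_n\|$, and $\gamma_n=\langle\bar x_n,\bar y_n\rangle$. In De Leeuw's terminology, $(a,b)$ is *strongly desirable* when $a$ is a best direction for $b$ in $C_1$ and $b$ is a best direction for $a$ in $C_2$. The words increase and decrease are meant in the weak sense.

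**T4:** For any two closed cones in a finite dimensional $X$, and any ALS sequence without zero terms, the following hold.

**a:** $\|x_n\|$ and $\|y_n\|$ decrease to a common limit $\varepsilon$, $\gamma_n$ increases to a limit $\gamma\le1$, and $\delta_n\to0$. If $\varepsilon>0$, then $\gamma=1$.

**b:** Every accumulation point of $(x_n,y_n)$ has the form $(z,z)$ with $z$ in $C_1\cap C_2$.

**c:** Every accumulation point of $(\bar x_n,\bar y_n)$ is strongly desirable.

**d:** If both best directions are unique at every accumulation point of $(\bar x_n,\bar y_n)$, then $\bar x_{n+1}-\bar x_n\to0$ and $\bar y_{n+1}-\bar y_n\to0$. The hypothesis holds if both cones are convex.

**e:** If both cones are convex, then $x_n$ and $y_n$ converge to the same point of $C_1\cap C_2$.

**Proof:** List $x_0,y_0,x_1,y_1,\dots$ as $z_0,z_1,z_2,\dots$. Let $K_k$ be $C_1$ for even $k$ and $C_2$ for odd $k$. Put $r_k=\|z_k\|$, $u_k=\bar z_k$, and $g_k=\langle u_k,u_{k+1}\rangle$. By T1, $u_{k+1}$ is a best direction for $z_k$ in $K_{k+1}$, and $r_{k+1}=\langle z_k,u_{k+1}\rangle$. Thus

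$$r_{k+1}=g_kr_k,\qquad 0<g_k\le1,\tag{1}$$

$$\langle u_k,v\rangle\le g_k\quad\text{for all }v\text{ in }K_{k+1}\cap S.\tag{2}$$

*Parts a and b.* Taking $v=u_{k-1}$ in (2) gives $g_{k-1}\le g_k$. So $g_k$, and with it $\gamma_n=g_{2n}$, increases to some $\gamma$ in $(0,1]$. By (1), $r_k$ decreases to a limit $\varepsilon$, and $r_k\le\gamma^kr_0$, so $\gamma<1$ forces $\varepsilon=0$. Also by (1), $\|z_k-z_{k+1}\|^2=r_k^2-r_{k+1}^2\to0$. This proves a, and b follows because the cones are closed.

*Part c.* At an accumulation point $(a,b)$ we have $\langle a,b\rangle=\gamma$. Passing to the limit in (2), with $k=2n$ and with $k=2n+1$, gives $\langle a,v\rangle\le\gamma$ on $C_2\cap S$ and $\langle b,v\rangle\le\gamma$ on $C_1\cap S$.

*Part d.* Any accumulation point $(a,b,a',b')$ of $(\bar x_n,\bar y_n,\bar x_{n+1},\bar y_{n+1})$ satisfies

$$\langle a,b\rangle=\langle a',b\rangle=\langle a',b'\rangle=\gamma.$$

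Uniqueness at $(a,b)$ gives first $a'=a$ and then $b'=b$. Since $S$ is compact, both differences tend to zero. For convex cones uniqueness follows from T2, because $\gamma>0$.

*Part e.* If $\gamma<1$, then $z_k\to0$. If $\gamma=1$, take an accumulation point $(a,b)$ of $(\bar x_n,\bar y_n)$. Then $\langle a,b\rangle=1$, so $a=b$ lies in both cones. Now T2, with $x=u_k$ and $c=a$, gives

$$\langle u_k,a\rangle\le g_k\langle u_{k+1},a\rangle.\tag{3}$$

Hence the numbers $\langle u_k,a\rangle$ increase from the first positive one onward. A subsequence of them tends to $1$, so the whole sequence does. Thus $u_k\to a$ and $z_k\to\varepsilon a$. Q.E.D.

The same proof gives a converse to the last assertion of T4:a.

**T5:** In the setting of T4, let both cones be convex. If $\gamma<1$, then $\|x_n\|\le\gamma^{2n}\|x_0\|$. If $\gamma=1$, then $\varepsilon>0$, and $\bar x_n$ and $\bar y_n$ converge to the same unit vector of $C_1\cap C_2$.

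**Proof:** Only $\varepsilon>0$ remains to be shown. Multiplying (3) by $r_k$ shows that $\langle z_k,a\rangle$ increases. It is eventually positive, and its limit is $\varepsilon$. Q.E.D.

The shortest earlier proof of T4:e that we know is the standard one by Fejér monotonicity (see Bregman, 1965, and the survey by Bauschke and Borwein, 1996). From the optimality condition one derives

$$\|z_{k+1}-c\|^2+\|z_k-z_{k+1}\|^2\le\|z_k-c\|^2\quad\text{for } c \text{ in } C_1\cap C_2.$$

One sums this to see that the steps vanish, deduces that an accumulation point lies in both sets, and then applies the inequality to that point. This does not give parts c and d, since it requires convexity and says nothing about directions when the limit is zero. Those parts take a second argument, of block relaxation type. Our passage to the limit in part c is close to the two-block analysis of Grippo and Sciandrone (2000). ALS for convex polyhedral cones is studied by Tenenhaus (1988).

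The simplification here is that one argument does the work of both. Part e uses neither the displayed inequality nor the summation, nor even $\delta_n\to0$. The cosines already supply either geometric decay or a common direction. The last step of part e is still Fejér's idea, applied to angles. If part e alone is wanted, the two proofs are of about equal length, and the standard one also covers intersecting closed convex sets that are not cones. The saving we claim is for T4 as a whole.

De Leeuw's introduction also mentions Hilbert spaces. There, with $m$ read as a supremum, our proof gives parts a–c whenever the iterates exist, and parts d and e whenever the $u_k$ also lie in a norm compact set. Some such restriction is necessary:

- For d, take an orthonormal sequence $e_k$, put $z_k=2^{-k}(e_k+e_{k+1})$, and let $C_1$ and $C_2$ be the unions of the rays through the even and the odd terms. This is an ALS sequence whose directions have no accumulation point, so the hypothesis of d is vacuous. Yet $\|u_{k+2}-u_k\|=\sqrt2$.
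- For e, Hundal (2004) constructed a closed convex cone and a hyperplane through the origin for which alternating projections fail to converge in norm. Bauschke and Tung (2026) give simpler examples.

## References:

Axler, S., Bourdon, P., Ramey, W.: Harmonic function theory. New York, Springer, 2001 (second edition).

Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev., 38, 1996, 367-426.

Bauschke, H.H., Bui, M.N., Wang, X.: Projecting onto the intersection of a cone and a sphere. SIAM J. Optim., 28, 2018, 2158-2188.

Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829, 2026.

Bregman, L.M.: The method of successive projection for finding a common point of convex sets. Soviet Math. Dokl., 6, 1965, 688-692.

De Leeuw, J.: A normalized cone regression approach to alternating least squares algorithms. Department of Data Theory, University of Leiden, 1977.

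Grippo, L., Sciandrone, M.: On the convergence of the block nonlinear Gauss-Seidel method under convex constraints. Oper. Res. Lett., 26, 2000, 127-136.

Gubin, L.G., Polyak, B.T., Raik, E.V.: The method of projections for finding the common point of convex sets. U.S.S.R. Comput. Math. Math. Phys., 7, 1967, no. 6, 1-24.

Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal., 57, 2004, 35-61.

Kruskal, J.B., Carroll, J.D.: Geometric models and badness-of-fit functions. In P.R. Krishnaiah (ed): Multivariate Analysis II. New York, Academic Press, 1969.

Tenenhaus, M.: Canonical analysis of two convex polyhedral cones and applications. Psychometrika, 53, 1988, 503-524.

Zangwill, W.I.: Nonlinear programming: a unified approach. Englewood Cliffs, Prentice Hall, 1969.
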